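# Kernel Change-point Analysis under Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the null distribution of the kernel change-point statistic of Harchaoui, Bach and Moulines when the observations are mixing rather than independent. We find the exact condition under which the dependence has no asymptotic effect. As the regularization vanishes, the statistic has the same limit as for independent data, for every kernel, if and only if the pairwise dependence summed over all lags has a square-integrable density. This limit is the supremum of an Ornstein–Uhlenbeck process, and it corrects the one originally stated for independent data. The result rests on an approximation that covers fixed and vanishing regularization, as well as search intervals approaching the ends of the sample. The approximation also yields a modified test whose level does not depend on the density condition. For polynomially decaying spectra, this test admits regularization parameters down to $n^{-1+\eta}$, where the original theory stops above $n^{-1/2}$. It detects shrinking changes at the Sobolev rate that is minimax for independent data.

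## 1 Introduction

Signals that call for segmentation, such as audio or brain recordings, are rarely sequences of independent observations. The kernel change-point statistic of [1] scans a sample with a regularized kernel Fisher discriminant ratio, and performs well on such signals. Its theory assumes independence, and [1] leaves the effect of dependence as an open question.

Related procedures for time series estimate a long-run covariance [2, 3] or use self-normalization [4]. The recent limit theorems for ridge-regularized scans keep the ridge and the trimming fraction fixed [3, 5]. Optimal power against smooth alternatives, however, requires a regularization parameter that vanishes polynomially fast [6]. In that regime the effective dimension grows with the sample size, and the estimated inverse covariance depends on the same data as the mean difference it normalizes.

We give a limit theory for this regime. It extends the null limit theorems of [1] to mixing sequences, to much smaller regularization parameters, and to vanishing trimming fractions. Its main consequence is a necessary and sufficient condition for the original statistic to be unaffected by dependence. When the condition fails, the false-alarm probability can tend to one. Deleting a narrow band of the regularized Gram matrix restores the level.

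Sections 2 and 3 describe the problem and the statistics. Section 4 states the results under the null hypothesis, and Section 5 treats power. Section 6 compares them with earlier work. All proofs are in Section 7.

## 2 Change-point analysis

This section fixes the hypotheses and the scanning scheme.

**Change-point problem** We observe $X_1,\dots,X_n$ in a separable metric space. Under $\mathbf H_0$, they come from a fixed strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ with marginal law $P$. Under $\mathbf H_A$, the marginal law is $P_-$ up to time $k^\star$ and $P_+\ne P_-$ afterwards. We assume:

**(M)** The $\beta$-mixing coefficients satisfy $\beta(h)=O(h^{-r})$ for every $r$.

Fix integers $Q=Q_n\to\infty$ such that $Q=n^{o(1)}$ and $\beta(\lfloor tQ\rfloor)=O(n^{-r})$ for all $t,r>0$. Such a sequence exists by a diagonal argument. Under geometric mixing, $Q=\lceil\log^2n\rceil$ will do.

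**Running maximum** The candidate change-points are the integers $a_n\le k\le b_n$. Put

$$m=\min(a_n,n-b_n),\qquad L=\log\frac{b_n(n-a_n)}{a_n(n-b_n)},\qquad \ell=\log(e+L).$$

The trimming is *proportional* if $a_n/n\to u$ and $b_n/n\to v$ with $0<u<v<1$. In that case $L$ has a finite limit $L_\infty$.

The contrast $c^k\in\mathbb R^n$ has entries $-\sqrt{(n-k)/(nk)}$ for $i\le k$ and $\sqrt{k/(n(n-k))}$ for $i>k$. It has sum zero and Euclidean norm one, and its entries are at most $m^{-1/2}$ in absolute value.

## 3 Kernel Change-point Analysis

We now define the two statistics and the quantities that govern their laws. For sequences, $|\cdot|$ and $|\cdot|_\infty$ are the $\ell^2$ and supremum norms. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms.

**Reproducing kernel Hilbert space** Let $\kappa$ be a bounded continuous positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. Let $\mu$ and $\Sigma\neq0$ be the mean element and covariance operator of $P$, and let $\gamma=\gamma_n>0$ be bounded. Define

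$$\psi(x)=(\Sigma+\gamma I)^{-1/2}(\kappa(x,\cdot)-\mu),\qquad C=\Sigma(\Sigma+\gamma I)^{-1},$$

$$d_1=\operatorname{Tr}C,\qquad d_2=\|C\|_{\rm HS},\qquad N=\operatorname*{ess\,sup}_{P}\|\psi\|^2 .$$

Then $1\lesssim d_2^2\le d_1\le N\lesssim1/\gamma$. Under $\mathbf H_0$, set

$$C_h=\mathbb E\,\psi(X_0)\otimes\psi(X_h),\qquad \Omega=\sum_{h\in\mathbb Z}C_h,\qquad \theta=\operatorname{Tr}\Omega-d_1 .$$

Let $\nu=(\nu_1\ge\nu_2\ge\dots)$ be the eigenvalues of $\Omega$. For independent data, $\Omega=C$ and $\theta=0$.

**Kernel Fisher Discriminant Ratio** Let $\hat\delta_k$ be the difference of the empirical mean elements after and before $k$. Let $\hat\Sigma^W_k$ be the average of the two empirical covariance operators, with weights $k/n$ and $1-k/n$. The statistic of [1] is

$$T_n=\max_k\frac{\mathsf{KFDR}_k-\hat d_{1,k}}{\sqrt2\,\hat d_{2,k}},\qquad \mathsf{KFDR}_k=\frac{k(n-k)}n\big\|(\hat\Sigma_k^W+\gamma I)^{-1/2}\hat\delta_k\big\|^2 .$$

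Here $\hat d_{1,k},\hat d_{2,k}$ are $d_1,d_2$ computed from $\hat\Sigma^W_k$. The display defining $d_2$ in [1] lacks the square root that its unit-variance normalization requires, and we have restored it.

**Band-deleted statistic** Let $\mathbf K$ be the centered Gram matrix. Put $H=\mathbf K(\mathbf K+n\gamma I)^{-1}$ and $B_{ij}=\mathbf 1\{|i-j|\le Q\}$. Define

$$V_k=n\sum_{|i-j|>Q}c_i^kc_j^kH_{ij},\qquad V^*=\max_kV_k ,$$

and let $\hat\nu$ be the eigenvalues of $H^{1/2}BH^{1/2}$. The idea of discarding pairs that are close in time appears in [7].

**Large-sample setting** We use the following conditions, for some fixed $\eta>0$:

$$\textbf{(R1)}\ \ \frac{Nd_1}{m\,d_2^2}=O(n^{-\eta}),\qquad\qquad \textbf{(R2)}\ \ \frac{Nd_1}{\sqrt{mn}\,d_2}=O(n^{-\eta}).$$

Under proportional trimming, (R2) implies (R1). Proposition 3 of [1] assumes proportional trimming and

$$\gamma_n+(d_1/d_2)\,\gamma_n^{-1}n^{-1/2}\to0. \tag{1}$$

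This implies both conditions with $\eta=1/2$, and it forces $\gamma_n\gg n^{-1/2}$. By comparison, if $m\asymp n$ and $d_1=O(d_2^2)$, as for polynomial eigenvalue decay, then (R1) holds whenever $\gamma_n\ge n^{-1+\eta}$.

## 4 Limiting distribution under the null hypothesis

In this section $\mathbf H_0$ and (M) are in force.

We first outline the argument. Both statistics reduce to the squared norm of $\sum_ic_i^k\psi(X_i)$. An operator-norm bound on the covariance error is too crude for this reduction. Instead, we expand the inverse covariance in a power series and use $\sum_ic_i^k=0$ to cancel the leading bias at each order. The squared norm is then replaced by its Gaussian counterpart, in which the dependence acts only through $\nu$ and $\theta$.

Let $U,U_1,U_2,\dots$ be independent centered stationary Gaussian processes with covariance $e^{-|s|/2}$. Each is a standardized Brownian bridge $\mathbf B(t)/\sqrt{t(1-t)}$ in the time $s=\log(t/(1-t))$. For a square-summable sequence $\omega$, put

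$$Z_\omega(s)=\sum_j\omega_j\big(U_j(s)^2-1\big),\qquad Z(\omega)=\sup_{0\le s\le L}Z_\omega(s),\qquad M_L=\sup_{0\le s\le L}U(2s).$$

We write $d_K$ for the Kolmogorov distance between laws. The law of $Z(\hat\nu)$ is always taken conditionally on the data.

**Theorem 1** *Assume (R1) and $|\nu|\gtrsim d_2$.*

1. *We have $d_K(V^*,Z(\nu))\to0$, and $d_K(Z(\hat\nu),Z(\nu))\to0$ in probability.*
2. *If (R2) holds and $\theta=O(d_2)$, then*
$$d_K\Big(T_n,\ \frac{Z(\nu)+\theta}{\sqrt2\,d_2}\Big)\to0 .$$
3. *If $\nu_1^2\ell^3/|\nu|^2\to0$, then $d_K\big(V^*/(\sqrt2|\hat\nu|),\,M_L\big)\to0$.*

The assumption $|\nu|\gtrsim d_2$ excludes a degenerate long-run covariance. It holds for independent data, and for fixed $\gamma$ whenever $\Omega\ne0$. With independent data, fixed $\gamma$ and proportional trimming, part 2 gives Proposition 1 of [1] without its eigenvalue summability assumption.

Let $\hat t_{1-\alpha}$ be the $(1-\alpha)$-quantile of $Z(\hat\nu)$, which can be simulated.

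**Corollary 2** *Under (R1) and $|\nu|\gtrsim d_2$, the false-alarm probability of the test $V^*>\hat t_{1-\alpha}$ tends to $\alpha$.*

We turn to the question left open in [1]. By (M),

$$\Lambda=\sum_{h\ne0}\big(\mathrm{Law}(X_0,X_h)-P\otimes P\big)$$

is a finite signed measure. Consider the following condition, which does not involve the kernel.

**(D)** $\Lambda$ has a density $\rho\in L^2(P\otimes P)$ with respect to $P\otimes P$.

**Theorem 3** *Let the trimming be proportional.*

1. *Suppose (D) holds. For every kernel such that $\Sigma$ has infinite rank, and every $\gamma_n\to0$ satisfying (R2),*
$$T_n\xrightarrow{\mathcal D}M_{L_\infty}.$$
2. *Suppose (D) fails. There are a kernel and a sequence $\gamma_n$ satisfying (1) such that $|T_n|\to\infty$ in probability. The kernel satisfies all the assumptions of [1]: it is bounded, $\mathcal H$ is dense in $L^2$ of every probability measure, $\Sigma$ has infinite rank, and $\operatorname{Tr}\Sigma^{1/2}<\infty$.*

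When the search interval approaches the ends of the sample, an extreme-value law takes over.

**Corollary 4** *Assume (D), (R1), (R2), $L\to\infty$, $d_2^2/\ell^3\to\infty$ and $\theta\sqrt\ell/d_2\to0$. For every real $x$,*

$$\mathbb P\Big(\sqrt{2\log L}\;T_n-2\log L-\tfrac12\log\log L+\tfrac12\log\pi\le x\Big)\to\exp(-e^{-x}).$$

**Remark** Independent data satisfy (D) with $\rho=0$. Proposition 3 of [1] states the limit $\sup_{u<t<v}\mathbf B(t)/\sqrt{t(1-t)}$, which has the law of $M_{L_\infty/2}$. Theorem 3 shows that the correct limit is $M_{L_\infty}$, because squaring the coordinates squares their correlations. The same squared correlation is known for high-dimensional statistics [5, 8].

**Remark** Condition (D) holds if the pairs $(X_0,X_h)$, $h\ge1$, have densities $p_h$ with respect to $P\otimes P$ that are bounded in $L^r$ for some $r>2$. Indeed, interpolation with $\|p_h-1\|_{L^1}\le2\beta(h)$ makes $\|p_h-1\|_{L^2}$ summable.

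For an example in the other direction, let $X_{i+1}=X_i$ with probability $\pi_0\in(0,1)$, and otherwise draw $X_{i+1}$ afresh from $P$. Then $\Omega=\frac{1+\pi_0}{1-\pi_0}C$, so $\theta/d_2\gtrsim d_2$. Proposition 9 and Lemma 6 below, with Proposition 10, give $T_n\to+\infty$ in probability for every kernel and every $\gamma_n$ as in part 1. Corollary 2 still applies to this chain.

## 5 Consistency in power

We now allow $P_\pm$ and $k^\star\in[a_n,b_n]$ to depend on $n$, with a common mixing bound satisfying (M). The quantities $\psi,\Sigma,C,N,d_1,d_2$ are computed from the mixture $P=\frac{k^\star}nP_-+(1-\frac{k^\star}n)P_+$. The size of the change is

$$\Delta=\frac{k^\star(n-k^\star)}n\big\|(\Sigma+\gamma I)^{-1/2}(\mu_{P_+}-\mu_{P_-})\big\|^2 .$$

We assume that, for a constant $K$, all $a\in\mathbb R^n$ and all bounded $f$,

$$\operatorname{Var}\sum_ia_if(X_i)\le K|a|^2\operatorname{Var}_Pf. \tag{2}$$

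This holds if $P_\pm\lesssim P$ and the maximal correlations between observations are uniformly summable over the lags.

**Proposition 5** *Assume (M), (R1), (R2), (2) and $d_2\gtrsim1$. If $\Delta/(d_2\sqrt\ell+\ell)\to\infty$, then $\mathbb P(V^*>\hat t_{1-\alpha})\to1$.*

Since $\ell\lesssim\log\log n$, the threshold has the form of the dense Gaussian change-point rate of [11], with $d_2^2$ as the dimension.

For an example, take proportional trimming and a kernel generating the Sobolev space of order $s>d/2$ on the $d$-dimensional torus. Let $P_\pm$ have densities $f_\pm$ that lie in a fixed ball of this space and are bounded away from zero. By the min–max principle, the eigenvalues of $\Sigma$ are of order $j^{-2s/d}$. Applying the Cauchy–Schwarz inequality to Fourier coefficients in

$$\|\psi(x)\|^2=\sup_g\frac{(g(x)-\mathbb E_Pg)^2}{\operatorname{Var}_Pg+\gamma\|g\|_{\mathcal H}^2}$$

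then gives $N\asymp d_1\asymp d_2^2\asymp\gamma^{-d/(2s)}$. The analogous formula for $\Delta$, evaluated at $g=f_+-f_-$, gives $\Delta\gtrsim n\|g\|_{L^2}^2$ when $\|g\|_{L^2}^2\ge\gamma$.

The choice $\gamma=n^{-4s/(4s+d)}$ satisfies (R1) and (R2), although it violates (1). With this choice the test is consistent whenever

$$\|f_+-f_-\|_{L^2}\gg n^{-2s/(4s+d)}.$$

This is the minimax Sobolev rate for independent samples with a known split [12].

## 6 Extensions and related works

**Extensions** The proof of Theorem 1 uses the kernel only through $\psi$. It therefore also covers kernels that depend on $n$, such as Gaussian kernels with a deterministic shrinking bandwidth, provided $d_2\gtrsim1$. The necessity in Theorem 3 concerns validity for all kernels. A particular kernel may tolerate some failures of (D).

**Related works** The closest results are [3] and [5]. Zhao and Feng [3] obtain a weighted squared-bridge limit and a spectral calibration for dependent functional data, with fixed ridges and fixed trimming. Li and Xu [5] obtain a Gaussian limit for independent observations in a linear model, also with fixed ridges and trimming. Like $V_k$, their statistic uses the overall sample covariance. Their regime, with dimension proportional to $n$, is not covered here.

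Statistics without an estimated inverse covariance are studied in [2] for functional time series and in [8, 9] for panels, where [9] gives Darling–Erdős laws. Quadratic CUSUM processes of dependent high-dimensional vectors are treated in [7, 10].

That smoothing can remove the effect of dependence is known as whitening by windowing [13]. Sufficient conditions of this kind are available for degenerate $U$-statistics [14] and for change-point tests based on density estimates [15]. To our knowledge, neither the characterization in Theorem 3 nor a null approximation for this scan under dependence with polynomially vanishing regularization was previously available.

## 7 Proofs

### 7.1 Conventions and tools

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Write $\|\cdot\|_r$ for the $L^r$ norm. The notation $\xi\prec u$, or $\xi=O_\prec(u)$, means that

$$\|\xi\|_r\le K_{r,\tau}\,n^\tau u+\text{a negligible term}$$

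for all $r<\infty$ and $\tau>0$, uniformly in suppressed indices. This is a moment form of the notation of [16]. It is stable under sums, products, conditional expectations and maxima over polynomially many indices. It absorbs powers of $Q$ and $\log n$.

Blocks of observations separated by gaps of length at least $tQ$ are within total variation $n\beta(\lfloor tQ\rfloor)$ of independent blocks [17]. For variables bounded by a power of $n$, we may therefore treat such blocks as independent.

We use the following standard results.

**(T1)** Independent centered Hilbert-valued variables satisfy [18]
$$\Big\|\sum_i\xi_i\Big\|_r\lesssim_r\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}+\big\|\max_i\|\xi_i\|\big\|_r .$$

**(T2)** Let $z_i$ be independent centered self-adjoint operators. Suppose $\|z_i\|\le x^2\le1$, $\|\sum\mathbb Ez_i^2\|\le x^2$ and $\operatorname{Tr}\sum\mathbb Ez_i^2\le x^2d$. Then $\mathbb P(\|\sum z_i\|>tx)\le8(1+d)e^{-t/2}$ for $t\ge2$. This follows from [19, Theorem 7.7.1] by finite-rank approximation.

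**(T3)** Let $F$ be a function of at most $n$ independent blocks. Let $F^b$ not depend on block $b$, and let $\mathbb E_b$ integrate over that block only. If $F-F^b\prec u$ and $\mathbb E_b(F-F^b)^2\prec v_b$, then
$$F-\mathbb EF\prec u+\Big(\sum_bv_b\Big)^{1/2}.$$
To see this, apply the martingale Rosenthal inequality [20] to the Doob martingale of $F$. Its $b$th conditional variance is at most a conditional expectation of $\mathbb E_b(F-F^b)^2$.

**(T4)** The eigenvalues of two self-adjoint Hilbert–Schmidt operators can be enumerated, after padding with zeros, so that their $\ell^2$ distance is at most the Hilbert–Schmidt distance of the operators [21].

**(T5)** By [22, Theorem 2.1], $\sup_x\mathbb P(|M_L-x|\le t)\le4t(1+\mathbb EM_L)\lesssim t\sqrt\ell$.

### 7.2 The approximating process

**Lemma 6** *(a) For an interval $I\ni s_0$ of length $|I|\le1$, and $r\ge4$,*

$$\Big\|\sup_{s\in I}|Z_\omega(s)-Z_\omega(s_0)|\Big\|_r\lesssim|I|^{1/2}\big(\sqrt r|\omega|+r|\omega|_\infty\big),\qquad \mathbb E\sup_{[0,L]}|Z_\omega|\lesssim\sqrt\ell\,|\omega|+\ell\,|\omega|_\infty .$$

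*In (b) and (c), $\omega$ may depend on $n$, with $\omega_1\ge\omega_2\ge\dots\ge0$ and $|\omega|=1$.*

*(b) If $\omega_1^2\ell^3\to0$, then $d_K(Z(\omega)/\sqrt2,M_L)\to0$.*

*(c) The law of $Z(\omega)$ is continuous. If $t_n(L+1)^3\to0$, then $\sup_x\mathbb P(|Z(\omega)-x|\le t_n)\to0$.*

*Proof.* (a) The variable $U_j(s)^2-U_j(s')^2$ is a product of two independent centered Gaussians, with subexponential norm $O(|s-s'|^{1/2})$. Bernstein's inequality gives the stated bound for a single increment. Dyadic chaining gives it for the supremum, since $\sum_i2^{i/r-i/2}$ is bounded for $r\ge4$. For the second bound, cover $[0,L]$ by unit intervals and take $r=4+\ell$.

(b) Write $U_j(s)=e^{-s/2}\mathbf W_j(e^s)$ with independent Brownian motions $\mathbf W_j$. The martingale $2^{-1/2}\sum_j\omega_j(\mathbf W_j(t)^2-t)$ has bracket $e^{2s}(1+\chi(s))$ at $t=e^s$, where

$$\chi(s)=2\int_{-\infty}^se^{2(y-s)}\sum_j\omega_j^2\big(U_j(y)^2-1\big)\,dy .$$

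By the Dambis–Dubins–Schwarz theorem, there is a copy of $U$ such that

$$Z_\omega(s)/\sqrt2=\sqrt{1+\chi(s)}\;U\big(2s+\log(1+\chi(s))\big).$$

The sum in the integrand has $L^r$ norm $O(\omega_1\sqrt r+\omega_1^2r)$. By Minkowski's inequality, so does the supremum of $|\chi|$ over a unit interval. Taking $r=4+\ell$ gives $\sup_{[0,L]}|\chi|=o_P(1/\ell)$.

The time change is continuous and increasing, and it moves the endpoints of $[0,2L]$ by $o_P(1/\ell)$. This changes the supremum of $U$ by $o_P(\ell^{-1/2})$. The factor $\sqrt{1+\chi}$ has an effect of the same order, because $\sup|U|=O_P(\sqrt\ell)$ on this range. Apply (T5).

(c) On $[i,i+1]\cap[0,L]$, write $U_1(s)=e^{-(s-i)/2}\xi+R(s)$, where $\xi=U_1(i)$ is independent of $R$. Condition on $R$ and on the other $U_j$. The supremum over this interval is then a function $g(\xi)$ such that $g(\xi)-\omega_1\xi^2/e$ is convex. Hence $\{|g-x|\le t\}$ has Lebesgue measure $O(\sqrt{t/\omega_1})$, and

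$$\mathbb P(|Z(\omega)-x|\le t)\lesssim(L+1)\sqrt{t/\omega_1}.$$

This proves continuity. Put $y_n=t_n(L+1)^3$. Along indices with $\omega_1\ge\sqrt{y_n}/(L+1)$, the bound is $O(y_n^{1/4})$. Along the other indices $\omega_1^2\ell^3\to0$, so (b) and (T5) apply. ∎

### 7.3 Linear and polynomial forms

Unless $\mathbf H_0$ is specified, this subsection covers both $\mathbf H_0$ and the setting of Section 5. We assume (R1).

Put $\psi_i=\psi(X_i)-\mathbb E\psi(X_i)$ and $C^{(i)}=\operatorname{Cov}\psi_i$. Then $\|\psi_i\|^2\le4N$ and $C^{(i)}\preceq KC$. Define

$$\varepsilon=\sqrt{N/m},\qquad \zeta=\sqrt{Nd_1/m},$$

and let $\varepsilon_0,\zeta_0$ be the same quantities with $n$ in place of $m$. Condition (R1) gives

$$\varepsilon\lesssim n^{-\eta/2},\qquad \varepsilon\lesssim\zeta\lesssim n^{-\eta/2}d_2 .$$

Condition (R2) reads $\zeta\zeta_0\lesssim n^{-\eta}d_2$.

Call $a\in\mathbb R^n$ *admissible* if $|a|\lesssim1$ and $|a|_\infty\lesssim m^{-1/2}$. Let $\mathbf e=n^{-1/2}(1,\dots,1)$, and set

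$$S(a)=\sum_ia_i\psi_i,\qquad D(a)=\sum_{|i-j|\le Q}a_ia_j\,\psi_i\otimes\psi_j,\qquad E=\frac1n\sum_i\big(\psi_i\otimes\psi_i-C^{(i)}\big).$$

Write $S_k=S(c^k)$. By mixing, $\mathbb ED(a)-\operatorname{Cov}S(a)$ has negligible trace norm.

**Lemma 7** *Let $a$ be admissible and let $A$ be deterministic with $\|A\|\le1$. Then:*

*(a) $\|AS(a)\|\prec|a|\,\|AC^{1/2}\|_{\rm HS}+\varepsilon$;*

*(b) $\|\sum_ia_i^2(\psi_i\otimes\psi_i-C^{(i)})\|\prec\varepsilon$, and every sub-sum of $D(a)$ has operator norm $\prec1$;*

*(c) $\|D(a)-\mathbb ED(a)\|_{\rm HS}\prec\zeta$ and $\operatorname{Tr}A(D(a)-\mathbb ED(a))\prec\zeta$. The same holds for the diagonal part of $D(a)$.*

*Proof.* Split the index $i$ into residue classes modulo $3Q+1$. Within each class, the summands below may be treated as independent.

Part (a) is (T1). For (b), apply (T2), using
$$\sum_ia_i^4\,\mathbb E\|\psi_i\|^2\psi_i\otimes\psi_i\preceq O(\varepsilon^2)\,C.$$
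By Cauchy–Schwarz, every sub-sum of $D(a)$ has norm at most $(2Q+1)\|\sum_ia_i^2\psi_i\otimes\psi_i\|$.

For (c), the $i$th row $a_i\sum_{j:|j-i|\le Q}a_j\psi_i\otimes\psi_j$ has trace norm $O(Q\varepsilon|a_i|\|\psi_i\|)$. Thus (T1) gives the bound $\zeta+\varepsilon^2\lesssim\zeta$. ∎

This lemma and Lemma 8(a) hold with $m$ replaced by any $m'\le n$ such that $N/m'\to0$. In particular,

$$\|S(a)\|\prec\sqrt{d_1},\qquad \|E\|\prec\varepsilon_0,\qquad \|E\|_{\rm HS}\prec\zeta_0,\qquad \operatorname{Tr}AE\prec\zeta_0. \tag{3}$$

The next lemma contains the cancellation on which the proof depends.

**Lemma 8** *Let $a,a'$ be admissible and let $c=c^k$.*

*(a) $\langle S(a),S(a')\rangle-\mathbb E\langle S(a),S(a')\rangle\prec|a|d_2+\zeta$.*

*(b) $\langle S_k,ES_k\rangle\prec\zeta+\zeta_0^2$.*

*(c) Under $\mathbf H_0$, for each fixed integer $r$,*

$$\sum_{|i-j|>Q}c_ic_j\langle\psi_i,E^r\psi_j\rangle\prec\zeta\quad(r\ge1),\qquad\quad \langle S(\mathbf e),E^rS_k\rangle\prec d_2\quad(r\ge0).$$

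*Proof.* **Step 1: independent cells.** Each expression is a sum over $r+2$ time indices, with $r=0$ in (a) and $r=1$ in (b). Let $q=\lfloor Q/(r+3)\rfloor$, and give time $i$ the colour $\lfloor i/q\rfloor$ modulo $r+3$. Split the sum according to the colours of its indices. There are boundedly many terms, and each misses at least one colour.

Fix one term and delete the times of a missing colour. What remains is a family of intervals, called *cells*, of length less than $Q$ and separated by gaps of length $q$. We treat the cells as independent.

Apart from the restriction $|i-j|>Q$, handled in Step 3, the term has the form $\langle S',E_1\cdots E_rS\rangle$. Each factor is the original sum restricted to one colour. Write

$$S=\sum_bs_b,\qquad S'=\sum_bs_b',\qquad E_t=\sum_bz_{t,b}$$

for the decompositions over cells. A superscript $b$ means that the summands of cell $b$ are deleted from every factor. Lemma 7 applies to all these restricted sums.

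Let $\alpha_b^2$ be the sum of the squared weights in $s_b$, and define $\alpha_b'^2$ likewise. For $v$ not depending on cell $b$,

$$\|s_b\|\prec\varepsilon,\qquad \mathbb E\|s_b\|^2\prec\alpha_b^2d_1,\qquad \mathbb E_b\langle v,s_b\rangle^2\lesssim Q\alpha_b^2\|C^{1/2}v\|^2. \tag{4}$$

For (a), let $S$ carry the weights $a$. Deleting cell $b$ changes $\langle S',S\rangle$ by
$$\langle S'^b,s_b\rangle+\langle s_b',S^b\rangle+\langle s_b',s_b\rangle\prec\zeta.$$
By (4) and Lemma 7(a), the $\mathbb E_b$-second moment of this change is
$$\prec\alpha_b^2d_2^2+\alpha_b'^2(|a|d_2+\varepsilon)^2+\alpha_b^2\zeta^2.$$
Now (T3) proves (a).

From now on, $S$ carries the weights $c$. Call a cell *regular* if it has full length and $c$ is constant on it, with value $\bar c_b$. At most three cells are irregular. Since the cells are periodically placed and $\sum_ic_i=0$,

$$\Big|\sum_{b\text{ regular}}\bar c_b\Big|\lesssim m^{-1/2}. \tag{5}$$

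Under $\mathbf H_0$, the regular cells are identically distributed, and each $E_t$ is a symmetric function of them.

**Step 2: projections.** Put $w_t=E_{t+1}\cdots E_rS$, so that $w_r=S$. We prove by downward induction on $t$ that, under $\mathbf H_0$,

$$\|w_t-w_t^b\|\prec\varepsilon,\qquad \mathbb E_b\langle v,w_t-w_t^b\rangle^2\prec\varepsilon_0^{2(r-t)}\alpha_b^2+N/n^2, \tag{6}$$

$$\langle v_0,w_t\rangle\prec1,\qquad \langle\psi_l,w_t\rangle\prec\sqrt N. \tag{7}$$

Here $v$ is any vector of norm at most one that does not depend on cell $b$, $v_0$ is a deterministic unit vector, and $l$ belongs to any cell.

Assume (7) for all larger indices. Telescoping gives

$$w_t-w_t^b=E_{t+1}^b\cdots E_r^bs_b+\sum_{u=t+1}^rE^b_{t+1}\cdots E^b_{u-1}z_{u,b}w_u .$$

The vector $z_{u,b}w_u$ is a sum of at most $Q$ terms
$$n^{-1}\big(\psi_l\langle\psi_l,w_u\rangle-C^{(l)}w_u\big).$$
Its norm is $\prec N/n$, which gives the first bound in (6).

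For the second bound, move the factors with superscript $b$ onto $v$. The resulting vector $v'$ still does not depend on cell $b$. The term with $s_b$ is bounded by (4). In the other terms, $\langle\psi_l,w_u\rangle^2\le n^\tau N$ outside an event of negligible probability, while $\mathbb E_b\langle v',\psi_l\rangle^2\lesssim\|v'\|^2\prec1$. The exceptional event is harmless because all variables are polynomially bounded. Finally, $\|C^{(l)}w_u\|^2\prec d_1\le N$. This proves (6).

By (6) and (T3), $\langle v_0,w_t\rangle$ is within $O_\prec(1)$ of its mean. By symmetry, a regular cell contributes $\bar c_bg$ to this mean through $s_b$, where $g\prec\sqrt N$ does not depend on $b$. An irregular cell contributes $O_\prec(\varepsilon)$. By (5), the mean is $\prec\varepsilon$, proving the first bound in (7).

By (6), this bound also holds for $w_t^b$. If $l$ lies in cell $b$, conditioning on that cell gives $\langle\psi_l,w_t^b\rangle\prec\sqrt N$. Adding back $w_t-w_t^b$ completes the induction.

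For $t=r$, the first bound in (7) follows directly from Lemma 7(a). Hence (6) for $t=r-1$ does not require stationarity.

**Step 3: fluctuations.** Let $r\ge1$, $w=w_0$ and $\Pi=E_1\cdots E_r$. Deleting cell $b$ changes $\langle S',w\rangle$ by

$$\langle s_b',w^b\rangle+\langle s_b',w-w^b\rangle+\langle S'^b,w-w^b\rangle\prec\zeta .$$

We have $\|w^b\|\prec\zeta_0$. By (4) and (6), the three terms have $\mathbb E_b$-second moments dominated respectively by

$$\alpha_b'^2\zeta_0^2,\qquad \alpha_b'^2\zeta^2,\qquad d_1(\varepsilon_0^2\alpha_b^2+N/n^2).$$

Thus (T3) gives

$$\langle S',\Pi S\rangle-\mathbb E\langle S',\Pi S\rangle\prec\zeta. \tag{8}$$

The part of this form with $|i-j|\le Q$ is $\operatorname{Tr}\Pi D'$, where $D'$ is a sub-sum of $D(c)$ when $S'$ also carries the weights $c$. Deleting cell $b$ changes it by at most

$$\|\Pi\|\,\|D'-D'^b\|_{\rm tr}+\|D'^b\|\,\|\Pi-\Pi^b\|_{\rm tr}.$$

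Up to a factor $O_\prec(1)$, this is bounded by

$$\varepsilon\sum_{i\in b}|c_i|\|\psi_i\|+\frac1n\sum_{l\in b}\big(\|\psi_l\|^2+d_1\big).$$

The change is therefore $\prec\varepsilon^2$, and its $\mathbb E_b$-second moment is $\prec\zeta^2\sum_{i\in b}c_i^2+Nd_1/n^2$. By (T3), the bound (8) also holds for the part with $|i-j|\le Q$, and hence for the part with $|i-j|>Q$.

**Step 4: means.** For (b), we work with the original sum:

$$\mathbb E\langle S_k,ES_k\rangle=\frac1n\sum_{i,j,l}c_ic_j\,\mathbb E\big\langle\psi_i,(\psi_l\otimes\psi_l-C^{(l)})\psi_j\big\rangle .$$

If the three indices have diameter greater than $2Q$, one centered factor is separated from the others by more than $Q$, so the expectation is negligible. Every other expectation is $O(Nd_1)$. The mean is thus $\prec\zeta_0^2$. Together with (8), this proves (b).

For the second claim in (c), $S'$ is symmetric in the regular cells. A regular cell therefore contributes $\bar c_bg$ to the mean, with a common $g\prec\sqrt{Nd_1}$. An irregular cell contributes $O_\prec(\zeta)$. By (5), the mean is $\prec\zeta$. Use (8) when $r\ge1$, and (a) when $r=0$.

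For the first claim in (c), the times $i,j$ lie in different cells $b,b'$. Fix their positions within the period, for which there are at most $Q^2$ choices. Denote the two vectors by $\xi_b$ and $\xi'_{b'}$, and put
$$g_{bb'}=\mathbb E\langle\xi_b,\Pi\xi'_{b'}\rangle\prec N.$$
For distinct regular cells, $g_{bb'}$ has a common value $g$. There are $J_0\gtrsim n/Q$ regular cells. Summing over them and using (T1),

$$J_0(J_0-1)g=\mathbb E\Big\langle\sum_b\xi_b,\Pi\sum_b\xi_b'\Big\rangle-\sum_b\mathbb E\langle\xi_b,\Pi\xi_b'\rangle\prec J_0N .$$

So $g\prec N/n$. Its total coefficient is $(\sum_b\bar c_b)^2$ minus the terms with $b=b'$ or $|i-j|\le Q$. This coefficient is $\prec1$.

If $b$ is irregular, then $g_{bb'}$ is constant over regular $b'$. By (5), its total coefficient is $\prec1/m$. The same holds with $b,b'$ exchanged, and pairs of irregular cells have coefficients $O(1/m)$. The mean is therefore $\prec N/m\lesssim\zeta$. ∎

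### 7.4 Removing the estimated covariance

We first record a trace estimate. Let $E'$ be self-adjoint with $\|E'-E\|_{\rm tr}\prec\zeta_0$, and put $G'=(I+E')^{-1}$. On the event $\|E'\|\le1/2$,

$$\operatorname{Tr}G'D(a)=\mathbb E\|S(a)\|^2+O_\prec(\zeta+\zeta\zeta_0). \tag{9}$$

Indeed, with $D=D(a)$ and $\bar D=\mathbb ED$,

$$\operatorname{Tr}(G'D-\bar D)=\operatorname{Tr}(D-\bar D)+\operatorname{Tr}(G'-I)(D-\bar D)-\operatorname{Tr}E'\bar D+\operatorname{Tr}E'G'E'\bar D .$$

By Lemma 7 and (3), these terms are dominated by $\zeta$, $\zeta_0\zeta$, $\zeta_0$ and $\zeta_0^2$.

Under $\mathbf H_0$, we can write $C_h=C^{1/2}R_hC^{1/2}$ with $\|R_h\|\le1$. Hence $\|C_h\|_{\rm tr}\le d_1$ and $\|C_h\|_{\rm HS}\le d_2$. The lags $|h|>Q$ contribute negligibly to $\Omega$. For $a=c^k$ or $a=\mathbf e$, we have $\sum_ia_ia_{i+h}=1+O(|h|/m)$. Consequently,

$$|\nu|\prec d_2,\qquad \|\operatorname{Cov}S(a)-\Omega\|_{\rm tr}\prec d_1/m\lesssim\zeta. \tag{10}$$

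**Proposition 9** *Assume $\mathbf H_0$, (M) and (R1), and put $Y_k=\|S_k\|^2-\mathbb E\|S_k\|^2$. On an event of probability tending to one, uniformly in $k$,*

$$V_k=Y_k+O_\prec(\zeta),\qquad \mathsf{KFDR}_k-\hat d_{1,k}=Y_k+\theta+O_\prec(\zeta+\zeta\zeta_0),\qquad \hat d_{2,k}=d_2+O_\prec(\zeta).$$

*On the same event, $|\hat\nu-\nu|\prec\zeta$ for suitable enumerations.*

*Proof.* Let $\bar\psi=n^{-1/2}S(\mathbf e)$, so that $\|\bar\psi\|^2\prec d_1/n$. We work on the event
$$\|E\|+\|\bar\psi\|^2+\max_k\|S_k\|^2/n\le1/4.$$
Put $G=(I+E)^{-1}$ and $\hat G=(I+E-\bar\psi\otimes\bar\psi)^{-1}$. Let $\hat D(a)$ be $D(a)$ computed from $\hat\psi_i=\psi_i-\bar\psi$. Then $nH_{ij}=\langle\hat\psi_i,\hat G\hat\psi_j\rangle$, and so

$$V_k=\langle S_k,\hat GS_k\rangle-\operatorname{Tr}\hat G\hat D(c^k). \tag{11}$$

Termwise bounds give $\|\hat D(a)-D(a)\|_{\rm tr}\prec\zeta_0$ and $\|\hat G-G\|_{\rm tr}\prec d_1/n$.

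Since $\|E\|\prec n^{-\eta/2}$, the series $G=\sum_r(-E)^r$ can be cut after a fixed number of terms with remainder $\prec n^{-3}$. Lemma 8(c) thus gives $\langle S(\mathbf e),GS_k\rangle\prec d_2$. By the Sherman–Morrison formula, $\langle S_k,(\hat G-G)S_k\rangle\prec d_2^2/n$. Therefore

$$V_k=\sum_{|i-j|>Q}c_i^kc_j^k\langle\psi_i,G\psi_j\rangle+O_\prec(\zeta).$$

By Lemma 8(c), the terms of order $r\ge1$ contribute $O_\prec(\zeta)$. The term of order zero is $\|S_k\|^2-\operatorname{Tr}D(c^k)$, which equals $Y_k+O_\prec(\zeta)$ by Lemma 7(c).

The nonzero entries of $\hat\nu$ are the nonzero eigenvalues of $\hat G^{1/2}\hat D(\mathbf e)\hat G^{1/2}$. By Lemma 7(c) and (10), this operator is within $O_\prec(\zeta+\varepsilon_0d_2)=O_\prec(\zeta)$ of $\Omega$ in Hilbert–Schmidt norm. Apply (T4).

After conjugation by $(\Sigma+\gamma I)^{-1/2}$, the operator $\hat\Sigma_k^W$ becomes $C+E'$, where
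$$E'=E-\bar\psi\otimes\bar\psi-S_k\otimes S_k/n.$$
Put $x_k=\langle S_k,\hat GS_k\rangle\prec d_1$. Sherman–Morrison gives
$$\mathsf{KFDR}_k=\frac{x_k}{1-x_k/n}=x_k+O_\prec(\zeta_0^2).$$
By (9)–(11), $x_k=Y_k+\operatorname{Tr}\Omega+O_\prec(\zeta+\zeta\zeta_0)$. Finally, with $G'=(I+E')^{-1}$, the bounds (3) give

$$\hat d_{1,k}=d_1+\operatorname{Tr}G'E'(I-C)=d_1+O_\prec(\zeta_0+\zeta_0^2),$$

$$\hat d_{2,k}=\|G'^{1/2}(C+E')G'^{1/2}\|_{\rm HS}=d_2+O_\prec(\zeta_0).\qquad∎$$

### 7.5 Gaussian approximation

**Proposition 10** *Under $\mathbf H_0$, (M) and (R1), the Lévy distance between the laws of $\max_kY_k/d_2$ and $Z(\nu)/d_2$ is $O(n^{-\eta'})$ for some $\eta'>0$.*

*Proof.* **Blocking.** Put $\delta=n^{-\eta/4}$, $p=\lceil m\delta^2\rceil$ and $J=\lfloor n/p\rfloor$. By (R1),
$$1/p\lesssim N/p\lesssim\delta^2,\qquad Nd_1/p\lesssim\delta^2d_2^2.$$
Cut the first $Jp$ times into blocks of length $p$. Let $\xi_b$ be $p^{-1/2}$ times the sum of the first $p-Q$ vectors $\psi_i$ in block $b$. We may treat the $\xi_b$ as independent. By the bounds on $C_h$, their common covariance $\Omega_p$ satisfies $\|\Omega_p-\Omega\|_{\rm HS}\prec d_2/p$.

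For $j=\lfloor k/p\rfloor$, let $\alpha^j\in\mathbb R^J$ be the contrast at $j$ for a sample of size $J$. Then $\sum_b\alpha_b^j\xi_b=S(\tilde c^k)$ for an admissible vector $\tilde c^k$. The ratios $jp/k$ and $(J-j)p/(n-k)$ are $1+O(p/m)$. Accounting also for the omitted times and the block containing $k$, we get

$$|c^k-\tilde c^k|^2\lesssim p/m+Q/p\prec\delta^2 .$$

Apply Lemma 8(a) to $c^k-\tilde c^k$ and $c^k+\tilde c^k$. It shows that $Y_k$ differs from the centered squared norm of $S(\tilde c^k)$ by $O_\prec(\delta d_2)$.

The same lemma, with $p$ in place of $m$, gives $\|\xi_b\|^2-\mathbb E\|\xi_b\|^2\prec d_2$. Since $\sum_b(\alpha_b^j)^4\lesssim\delta^2$, the centered diagonal terms sum to $O_\prec(\delta d_2)$ by (T1). Thus

$$Y_k=\sum_{b\ne b'}\alpha_b^j\alpha_{b'}^j\langle\xi_b,\xi_{b'}\rangle+O_\prec(\delta d_2). \tag{12}$$

**Replacement.** We replace the $\xi_b$ in (12), one at a time, by independent Gaussian vectors with covariance $\Omega_p$. At each step the $j$th form is affine in $\xi_b$. Its linear part is $2\alpha_b^j\langle\xi_b,R_{jb}\rangle$, where $R_{jb}$ is the weighted sum of the other vectors.

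Lemma 7(a) gives
$$\|R_{jb}\|\prec\sqrt{d_1},\qquad \|C^{1/2}R_{jb}\|\prec d_2,\qquad \langle\xi_b,v\rangle\prec\|C^{1/2}v\|+\sqrt{N/p}\,\|v\|$$
for deterministic $v$. These bounds pass to the Gaussian vectors, which have the same second moments. Conditioning on $R_{jb}$, we obtain $\langle\xi_b,R_{jb}\rangle\prec d_2$.

We use the smooth maximum as in [23]. For $t>0$ and $x\in\mathbb R$, compose a smooth step function with $\lambda^{-1}\log\sum_je^{\lambda y_j}$, where $\lambda=t^{-1}\log n$. This gives a function $f$ with

$$\mathbf 1\{\max_jy_j\le x\}\le f(y)\le\mathbf 1\{\max_jy_j\le x+2t\},$$

whose third partial derivatives have absolute sum $O(t^{-3}\log^2n)$.

In each replacement, the Taylor terms of order at most two have equal expectations. The total change in $\mathbb Ef$, evaluated at the forms divided by $d_2$, is therefore

$$\prec t^{-3}\sum_b\max_j|\alpha_b^j|^3\lesssim t^{-3}\sum_{b\ge1}\max(b,\delta^{-2})^{-3/2}\lesssim t^{-3}\delta .$$

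Take $t=\delta^{1/4}$.

**Identification.** Restoring the centered Gaussian diagonal terms costs $O_\prec(\delta d_2)$, as before. With $s_j=\log(j/(J-j))$, direct computation gives $\langle\alpha^j,\alpha^{j'}\rangle=e^{-|s_j-s_{j'}|/2}$. The Gaussian forms thus have the joint law of $(Z_{\nu'}(s_j))_j$, where $\nu'$ is the spectrum of $\Omega_p$.

The points $s_j$ are within Hausdorff distance $O(\delta^2)$ of an interval of length $L$. By (T4), $|\nu'-\nu|\prec d_2/p$. Lemma 6(a) now replaces the maximum by a copy of $Z(\nu)$, with error $O_\prec(\delta d_2)$. ∎

### 7.6 Proofs of the main results

**Proof of Theorem 1 and Corollary 2** By Propositions 9 and 10, the Lévy distance between $V^*/d_2$ and $Z(\nu)/d_2$ is polynomially small. Since $L\le2\log n$ and $|\nu|\gtrsim d_2$, Lemma 6(c) converts this into convergence in Kolmogorov distance.

Next, construct $Z(\hat\nu)$ and $Z(\nu)$ from the same processes $U_j$. By Lemma 6(a), their conditional mean absolute difference is $O(\ell|\hat\nu-\nu|)$. Proposition 9 and Lemma 6(c) complete part 1. Corollary 2 follows because $Z(\nu)$ has a continuous law.

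For part 2, Lemma 8(a) gives $\max_k|Y_k|\prec d_2$. Under (R2) and $\theta=O(d_2)$, Proposition 9 therefore yields

$$T_n=\frac{\max_kY_k+\theta}{\sqrt2\,d_2}+O_P(n^{-\eta/3}). \tag{13}$$

Conclude as in part 1. For part 3, use $|\hat\nu|/|\nu|=1+O_P(n^{-\eta/3})$, Lemma 6(b) and (T5). ∎

**Proof of Theorem 3, part 1, and Corollary 4** Define $\mathcal J:\mathcal H\to L^2(P)$ by $\mathcal Jf=\langle f,\psi(\cdot)\rangle$. Then $\mathcal J^*\mathcal J=C$, so $\|\mathcal J\|\le1$ and $\|\mathcal J\mathcal J^*\|_{\rm HS}=d_2$.

Let $A$ be the Hilbert–Schmidt operator on $L^2(P)$ with kernel $\rho$. It does not depend on $n$, and

$$\Omega-C=\int\psi(x)\otimes\psi(y)\,d\Lambda(x,y)=\mathcal J^*A\mathcal J .$$

It follows that $|\nu|=d_2+O(1)$, $\nu_1=O(1)$ and $\theta=\operatorname{Tr}A\mathcal J\mathcal J^*$. For every finite-rank operator $A'$,

$$|\theta|\le\|A'\|_{\rm tr}+\|A-A'\|_{\rm HS}\,d_2 .$$

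If $\Sigma$ has infinite rank and $\gamma_n\to0$, then $d_2\to\infty$, and hence $\theta=o(d_2)$.

Under either set of hypotheses, we now have $d_2^2/\ell^3\to\infty$ and $\theta/d_2=o(\ell^{-1/2})$. By Lemma 6(a),

$$\frac{Z(\nu)+\theta}{\sqrt2\,d_2}=\frac{Z(\nu)}{\sqrt2\,|\nu|}+o_P(\ell^{-1/2}).$$

Theorem 1, Lemma 6(b) and (T5) give $d_K(T_n,M_L)\to0$. This proves part 1. Corollary 4 follows from the Darling–Erdős law [24], which is its displayed limit with $M_L$ in place of $T_n$. ∎

**Proof of Theorem 3, part 2** Let $\mathcal C$ be the space of bounded continuous functions with $P$-mean zero. Identify a finite sum $w=\sum f_i\otimes g_i$, with $f_i,g_i\in\mathcal C$, with its integral operator on $L^2(P)$. Write $\Lambda(w)=\int w\,d\Lambda$. The covariance inequality for mixing sequences [17] gives

$$|\Lambda(f\otimes g)|\lesssim\|f\|_\infty\|g\|_{L^2(P)}\sum_{h\ge1}\beta(h)^{1/2}. \tag{14}$$

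In particular, $\Lambda(w)$ depends only on the operator $w$.

*Step 1: large values of $\Lambda$.* The functional $\Lambda$ is unbounded on $\{\|w\|_{\rm HS}\le1\}$. Otherwise, since $\Lambda$ has zero marginals, the Riesz theorem would give an $L^2$ function representing it on all products of bounded continuous functions. These products determine a measure, so (D) would hold.

Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace $F\subset\mathcal C$. Expanding in an orthonormal basis of $F$ and using (14), we get

$$|\Lambda(w)-\Lambda((I-\Pi)w(I-\Pi))|\le K_F\|w\|_{\rm HS}.$$

So $\Lambda$ remains unbounded on operators supported on $F^\perp$. Since $\Lambda$ is symmetric, we may symmetrize $w$ and then retain its positive or its negative spectral part. Hence there are finite-rank operators $w\succeq0$, with range in $\mathcal C\cap F^\perp$ and $\|w\|_{\rm HS}=1/2$, for which $|\Lambda(w)|$ is arbitrarily large.

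*Step 2: the kernel.* Choose bounded continuous functions $f_1,f_2,\dots$ whose span is dense in $L^2$ of every probability measure. Finite products of truncated distances to a countable dense set have this property.

Start from $F_0=\{0\}$. Given $F_{j-1}$ with orthonormal basis $(\phi_i)$, let $A_j=\sup_x\sum_i\phi_i(x)^2$. By Step 1, choose $w_j\succeq0$ with range orthogonal to $F_{j-1}$ and

$$\|w_j\|_{\rm HS}=1/2,\qquad |\Lambda(w_j)|\ge j(1+A_j).$$

Let $g_j$ be the residual of $f_j$ after projection onto the constants, $F_{j-1}$ and the range of $w_j$. Let $F_j$ be spanned by $F_{j-1}$, this range and $g_j$. Define

$$\kappa=1+\sum_{j\ge1}\Big(t_j\,w_j(I-w_j)^{-1}+t_j'\,g_j\otimes g_j\Big),$$

where each operator is represented through its continuous eigenfunctions.

Choose the positive numbers $t_1,t_1',t_2,t_2',\dots$ successively, tending to zero so fast that two properties hold. First, $\operatorname{Tr}\Sigma^{1/2}<\infty$. Second, the terms following $t_jw_j(I-w_j)^{-1}$ have total supremum norm at most $t_j$. The kernel is then bounded and continuous, and $\Sigma$ has infinite rank. Its space $\mathcal H$ contains every $f_j$, so it has the required density property.

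The summands of $\kappa$ have mutually orthogonal ranges. The function $\langle\psi(x),\psi(y)\rangle$ is obtained, up to $P$-null features, by dropping the constant and applying $\lambda\mapsto\lambda/(\lambda+\gamma)$ to each summand. Its $L^2(P\otimes P)$ norm is $d_2$, and its $\Lambda$-integral is $\theta$.

At $\gamma=t_j$, the summand $t_jw_j(I-w_j)^{-1}$ becomes exactly $w_j$. The earlier summands contribute a function bounded by $A_j$, and the later ones a function bounded by $1$. Therefore

$$d_2\le A_j+\tfrac32,\qquad |\theta|\ge(j-\|\Lambda\|_{\rm TV})(1+A_j),$$

so $|\theta|/d_2\to\infty$ as $j\to\infty$.

*Step 3: the regularization sequence.* For fixed $\gamma=t_j$, conditions (R1) and (R2) hold. By (13) and Proposition 10, which need no lower bound on $|\nu|$, the statistic $T_n$ converges in law to
$$\Xi_j=\frac{Z(\nu)+\theta}{\sqrt2\,d_2},\qquad L=L_\infty.$$

We claim that $|\Xi_j|\to\infty$ in probability. Along a subsequence where $|\nu|/d_2$ is bounded, $Z(\nu)/d_2$ is tight by Lemma 6(a), and the claim follows from Step 2. Along a subsequence where $|\nu|/d_2\to\infty$, it follows from Lemma 6(c).

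Finally, take $\gamma_n=t_{j(n)}$ with $j(n)\to\infty$ slowly enough that (1) holds and the Lévy distance between $T_n$ and $\Xi_{j(n)}$ tends to zero. ∎

**Proof of Proposition 5** Write $c=c^{k^\star}$ and $S=S(c)$. The means $\mathbb E\psi(X_i)$ are constant on each segment and sum to zero. Hence they equal $c_iu$ for a vector $u$ with $\|u\|^2=\Delta$. Also
$$C=\frac1n\sum_iC^{(i)}+\frac{u\otimes u}n\preceq I,$$
so $\Delta\le n$.

The empirically centered features are now $\hat\psi_i=\psi_i-\bar\psi+c_iu$. Their empirical covariance is $C+E'$, where

$$E'=E-\bar\psi\otimes\bar\psi+(S\otimes u+u\otimes S)/n,\qquad \|E'-E\|_{\rm tr}\prec\sqrt{d_1/n}.$$

In particular $\|E'\|\prec\varepsilon_0$, and we may work on the event $\|E'\|\le1/2$. Put $G'=(I+E')^{-1}$ and $r_n=n^{-\eta/2}(\Delta+d_2)$. Since $G'\succeq I-E'$,

$$V_{k^\star}\ge\|S+u\|^2-\langle S+u,E'(S+u)\rangle-\operatorname{Tr}G'\hat D(c).$$

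By Lemmas 7(a) and 8(b), and by (R1) and (R2), the middle term is

$$\prec\zeta+\zeta_0^2+\sqrt\Delta\,(\zeta_0+d_1/n)+\varepsilon_0\Delta\lesssim r_n .$$

Since $\|\hat\psi_i-\psi_i\|\prec\sqrt{d_1/n}+\sqrt{\Delta/m}$, we have $\|\hat D(a)-D(a)\|_{\rm tr}\prec r_n$ for admissible $a$. By (9),

$$V_{k^\star}\ge\Delta+2\langle u,S\rangle+\|S\|^2-\mathbb E\|S\|^2-O_\prec(r_n).$$

Condition (2) gives $\operatorname{Cov}S\preceq KC$, so $\langle u,S\rangle=O_P(\sqrt\Delta)$.

The variance of $\|S\|^2$ equals $2\|\operatorname{Cov}S\|_{\rm HS}^2$ plus a sum of fourth-cumulant terms weighted by $c_{i_1}c_{i_2}c_{i_3}c_{i_4}$. Each cumulant term is $O(Nd_1)$, and it is negligible unless its indices have diameter at most $3Q$. Thus
$$\operatorname{Var}\|S\|^2=O(d_2^2+Q^3\zeta^2)=O(d_2^2),$$
and $V^*\ge(1-o_P(1))\Delta$.

It remains to bound the threshold. We have $\operatorname{Cov}S(\mathbf e)\preceq KC$ and $\|\hat D(\mathbf e)-\operatorname{Cov}S(\mathbf e)\|_{\rm HS}\prec r_n$. Hence $|\hat\nu|\le2Kd_2+O_\prec(r_n)$ and $|\hat\nu|_\infty\le2K+O_\prec(r_n)$. Lemma 6(a) and Markov's inequality give

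$$\hat t_{1-\alpha}\lesssim\alpha^{-1}\big(\sqrt\ell\,|\hat\nu|+\ell\,|\hat\nu|_\infty\big)=o_P(\Delta).\qquad∎$$

## 8 Conclusion

For rapidly mixing sequences, vanishing regularization removes the effect of dependence on the kernel change-point statistic, for all kernels, exactly when the summed pairwise dependence has a square-integrable density. The band-deleted test does not need this condition. It uses one calibration for fixed and vanishing regularization, and it attains the independent-data Sobolev detection rate. Slowly mixing sequences, effective dimensions proportional to $n$, and data-driven choices of $\gamma$ are not covered and remain open.
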